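# It Can Take Nearly All of Them: The Worst-Case Data Cost of Pretraining on Small Sets in Gaussian Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A set encoder for amortized inference can be pretrained on small sets and then frozen for use on large ones. Wehenkel et al. (2026) justify pretraining on pairs at the population optimum, and expect it also to save training data. We determine the worst-case data cost for Gaussian location models with a hidden shared nuisance and a linear $k$-dimensional minimal sufficient statistic, when the true model is one of $K$ known candidates. The goal is to learn, from sets of size $n$, a linear encoder of width $k$ whose posterior at size $N\ge n$ has expected total variation error at most $\varepsilon\le 1/20$. The number of training sets needed, per unit of $\log K$, is

$$\exp\Theta\Big(k\,\frac{(N-n)^2}{nN}+\frac Nn\log\frac1\varepsilon\Big).$$

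The lower bound holds for every algorithm. It extends to wider linear encoders and to arbitrary finite-precision summaries once $K$ is polynomially large in their size and in $1/\varepsilon$. End-to-end training costs only $O(\varepsilon^{-2})$. In the worst case, pairs therefore cost exponentially more in $N$, and even $n=0.99N$ costs exponentially more in $k$. If the nuisance is recorded during training, the cost drops to $\Theta(N/(n\varepsilon^2))$.

## 1 Introduction

Many inference problems ask for a posterior over a target $\theta$, given $N$ measurements that share an unknown nuisance. A common solution averages a learned embedding of the measurements and passes the average to a density estimator. When $N$ is large, each training step is expensive.

There are two ways to train the embedding. End-to-end training works at the deployment size and accepts this expense. PAIRS (Wehenkel et al., 2026) learns the encoder from sets of size at most two, freezes it, and refits only the inference head on large sets. Its guarantee assumes that a mean-pool minimal sufficient statistic exists and that the population objective is solved exactly. The authors leave the finite-data picture open. They ask when larger training sets help, and they expect pairs to need substantially less data than end-to-end training.

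We show that this expectation fails in the worst case, even when the sufficient statistic is linear and the noise is Gaussian, and we determine by how much. A set of size $n$ measures its latent mean with noise variance $1/n$. Preparing for size $N$ means anticipating structure that only appears at variance $1/N$. Small sets identify this structure, but their evidence for it can be exponentially weak.

Our contributions are:

1. Matching upper and lower bounds, up to absolute constants in the exponent, on the data cost of learning an encoder within a finite family of such models. They hold for all training and deployment sizes.
2. A reverse data-processing inequality for Gaussian smoothing, with the optimal order of dependence on the dimension.
3. A proof that the exponential cost disappears when the nuisance is recorded, although small sets still save at most a constant factor of observations in the worst case.

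## 2 Background and Methods

We study hierarchical models of the form

$$x_i=\mu(\theta,\psi)+z_i\in\mathbb R^d,\qquad z_i\overset{\text{iid}}{\sim}\mathcal N(0,I_d). \tag{1}$$

The target $\theta\in\Theta$, the nuisance $\psi\in\Psi$ and the noise are independent. The spaces $\Theta$ and $\Psi$ are standard Borel, and $\mu$ is measurable. We write $X_N=(x_1,\dots,x_N)$ and $\bar x$ for the mean of a set. We assume:

**(M)** There is a matrix $A\in\mathbb R^{k\times d}$ of rank $k$ such that $A\bar x$ is minimal sufficient for $\theta$ at every set size.

This is assumption (M) of Wehenkel et al. with a linear statistic. The encoder $x\mapsto Ax$ is a linear surjection, so it meets their regularity condition (A3). Our hard examples also meet their full-support condition (S).

### 2.1 Encoders and Posterior Loss

For a summary $T$ of $X_N$, define

$$\mathcal L_N(T)=\mathbb E\,\mathrm{TV}\big(p(\cdot\mid X_N),\,p(\cdot\mid T)\big),$$

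where both arguments are posteriors over $\theta$. Using the exact posterior given $T$ grants the inference head unlimited capacity and unlimited finetuning data. By Pinsker's inequality, every head has excess negative log-likelihood at least $2\mathcal L_N(T)^2$.

A *family* is a list of $K\ge2$ models satisfying (1) and (M), with the same $\Theta$, $\Psi$, $d$ and $k$. A learner knows the family. It receives independent labeled sets $(\theta,X_n)$ from an unknown member and returns an encoder. It *succeeds* if, for every member, the pooled summary has $\mathcal L_N\le\varepsilon$ with probability at least $2/3$.

The **price** $\mathsf P_k(n,N,\varepsilon)$ is the infimum of all $P$ such that, for every $K$, $d$ and family, some learner succeeds with $\lceil P\log K\rceil$ sets and a linear encoder of width $k$. Allowing smaller sets as well changes nothing, since the learner can discard observations.

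### 2.2 The Price of Small Sets

Throughout, $c,C>0$ denote absolute constants that may change from line to line.

**Theorem 1 (The price of small sets).** *For all $k\ge1$, $1\le n\le N$ and $0<\varepsilon\le1/20$,*

$$e^{c\Lambda}\le\mathsf P_k(n,N,\varepsilon)\le e^{C\Lambda},\qquad \Lambda=k\,\frac{(N-n)^2}{nN}+\frac Nn\log\frac1\varepsilon .$$

*Moreover, $\mathsf P_k(N,N,\varepsilon)\le96/\varepsilon^2$. For fixed $k,n,N$, we have $\mathsf P_k(n,N,\varepsilon)=\varepsilon^{-2N/n+o(1)}$ as $\varepsilon\to0$.*

Appendix A gives a more detailed statement and its proof. Both bounds come down to one question: how quickly can added noise make two distributions indistinguishable? Let $\gamma_t$ be the density of $\mathcal N(0,tI_k)$. For probability measures $\pi_+,\pi_-$ on $\mathbb R^k$, put

$$S(t)=\mathrm{TV}(\pi_+*\gamma_t,\ \pi_-*\gamma_t).$$

Data processing says that $S$ is nonincreasing. The next theorem determines how fast it can decrease.

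**Theorem 2 (Reverse data processing).** *Let $k\ge1$ and $r\ge1$.*

*(a) For all $\pi_\pm$ and all $0<a<1$,*

$$S(r)\ge S(1)^{5r}\,e^{-18k(r-1)^2/r},\qquad S(r)\ge\big(a^{k/2}S(1)\big)^{r/(1-a)}. \tag{2}$$

*The same bounds hold for measures on $\Theta\times\mathbb R^k$, with noise added to the second component only.*

*(b) For every $0<\delta\le1/4$, there are $\pi_\pm$ with*

$$S(1)\ge\delta,\qquad S(r)\le C\,\delta^{cr}e^{-ck(r-1)^2/r}.$$

*Their second moments are bounded by a fixed polynomial in $k$, $r$ and $\log(1/\delta)$.*

Theorem 1 uses this with $r=N/n$. One consequence, Corollary 4, is that at fixed accuracy the price is polynomial in $k$ exactly when $N/n=1+O(\sqrt{\log k/k})$.

### 2.3 From Theory to Practice

Three features of the setting determine the scope of Theorem 1.

**(i) The encoder is a bottleneck.** Some restriction is necessary, because the identity encoder is sufficient without any training. The lower bound covers linear encoders of any width $l$. It also covers summaries with at most $2^b$ values, computed from the whole set by any architecture. In these cases $K$ must exceed a polynomial in $l$ or $b$, in $1/\varepsilon$, and in logarithms of the other parameters. We make no claim about nonlinear summaries with infinite precision.

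**(ii) The family is a worst case.** It depends on $n$, $N$ and $\varepsilon$. Our results are therefore compatible with the population theorem and the experiments of Wehenkel et al. They show that the model assumptions of that theorem cannot support a data guarantee polynomial in $N$.

**(iii) The nuisance is hidden.** The PAIRS training set stores $\psi$, but its objective does not use it. Let $\mathsf P^{\rm rec}_k$ be the price for learners that receive $(\theta,\psi,X_n)$.

**Theorem 3 (Recorded nuisances).** *In the range of Theorem 1,*

$$\frac{N}{260\,n\varepsilon^2}\le\mathsf P_k^{\rm rec}(n,N,\varepsilon)\le\frac{96\,N}{n\varepsilon^2}.$$

With recorded nuisances, the worst-case number of *observations* is thus of order $N\varepsilon^{-2}\log K$, whatever the training size.

## 3 Related Work

For Deep Sets (Zaheer et al., 2017), Ahuja and Mansouri (2024) and Wehenkel et al. (2026) give population-level conditions under which small inputs identify the encoder. Jiang, Wang and Yang (2026) prove finite-sample transfer guarantees for point estimation when observations are independent given the target. Their setting has no hidden shared nuisance. Tahmasebi and Weber (2026) obtain an exponential separation for size generalization when transfer between sizes is an isometry. Their cost comes from the growing number of invariant features. Ours persists in a finite family, and comes from the contraction of statistical distances at small sizes. Horiguchi, Ma and Szabó (2023) study the trade-off between the number and depth of groups in function estimation. Using simulator latents during training is an established idea (Brehmer et al., 2020), and Theorem 3 quantifies its value here.

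The difficulty of Gaussian deconvolution is classical (Fan, 1991), and our one-dimensional example is the usual high-frequency perturbation. Related extrapolation limits occur in species estimation (Orlitsky, Suresh and Wu, 2016) and binomial mixtures (Vinayak et al., 2019). Our proof of (2) follows the complex-analytic approach to ill-posed problems, as in Agmon and Nirenberg (1963) and Polyanskiy, Suresh and Wu (2017). The classical log-convexity inequality for the heat flow in $L^2$ does not involve the dimension. Theorem 2 shows that in total variation the factor $\exp(-\Theta(k(r-1)^2/r))$ is both necessary and sufficient. Strong data-processing inequalities (Polyanskiy and Wu, 2016; Klartag and Ordentlich, 2024) control the opposite direction.

Our high-dimensional examples are wiretap codes in the sense of Wyner (1975). The deployed model is the intended receiver, and the pretrained model is the eavesdropper. The constructions use known tools: soft covering (Hayashi, 2006), moment comparison (Wu and Yang, 2020) and the vertex argument of Beck and Fiala (1981). Lattice codes also give exponentially small leakage (Ling et al., 2014). To our knowledge, the uniform two-sided estimate in Theorem 2 and the resulting law for encoder learning are new.

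## 4 Hard Examples

Every hard family has the same form. The latent mean has $K$ independent, identically distributed blocks of dimension $k$, and the target depends on one unknown block. Apart from a few arbitrarily rare labels that enforce minimality in (M), the target is binary.

### 4.1 Illustrative example: a hidden phase

Take $k=1$, $n=2$, $N=1000$, $\varepsilon=1/20$ and $K\ge1.5\cdot10^6$. The latent coordinates are centered Gaussians with standard deviation about $12$. For an unknown coordinate $J$,

$$\Pr(\theta=+\mid\mu)=\tfrac12\big(1+\sin(\omega_0\mu_J)\big),\qquad\omega_0\approx24.$$

A thousand observations partly resolve the phase, while two observations almost completely average it out. By Appendix A, any learner of a scalar linear encoder needs more than $10^{123}\log K$ pairs. End-to-end training over the $K$ candidates succeeds with $38{,}400\log K$ sets.

### 4.2 Higher-dimensional statistics

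Two further constructions produce the dependence on $k$. When $N/n$ is bounded, the relevant block is a random codeword with a random label, and the code is just decodable from $N$ observations. When $N/n$ is large, the block lies in a packing whose labels are chosen so that the two classes share all moments up to degree $\Theta(kN/n)$. Appendix B gives the details.

## 5 Conclusion

Identifying an encoder from small sets and learning it from a reasonable number of them are different problems. For finite families of Gaussian hierarchical models satisfying (M), we have determined the worst-case cost of the second, up to constants in the exponent. A polynomial cost can require training sets nearly as large as the deployment sets, unless the nuisance is recorded.

Several questions remain. We do not know the exact coefficient of $k$ in the exponent. Our upper bound fits the joint law of labels and data, and we do not claim that the posterior objective alone attains it in general. The lower bound applies to any class of models containing (1), but matching upper bounds for other observation models are open.

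## A Proof of Theorem 1

**Overview of results.** This appendix proves Theorems 1 and 3 and Corollary 4. It uses Theorem 2, which is proved independently in Appendix B.

**High-level structure of the proofs.** Steps 1–3 give the upper bound: fit the law at size $n$, transfer the fit to size $N$, and pass to posteriors. Steps 4–6 give the lower bound: hide the target in one of $K$ blocks, show that a bottleneck serves few blocks, and apply Fano's argument. Step 7 collects the bounds.

Write $r=N/n$ and $\kappa=k(r-1)^2/r$, so that $\Lambda=\kappa+r\log(1/\varepsilon)$. Let $m$ be the number of training sets. Information is measured in nats.

**Theorem 1 (bis).** *Let $k\ge1$, $1\le n\le N$ and $0<\varepsilon\le1/20$.*

*(a) For every family, maximum likelihood succeeds with a linear encoder of width $k$ if*

$$m\ge6(4/\varepsilon)^{10r}e^{72\kappa}\log K.$$

*If $n=N$, then $m\ge96\,\varepsilon^{-2}\log K$ is enough.*

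*(b) Let $b\ge1$ and $K\ge\max\{2^{12},\,b^2/(4\varepsilon^4)\}$. There is a family in dimension $Kk$ whose members share the law of $(\mu,X_N)$ and which has the following property. Every successful learner whose summaries satisfy $I(\mu;T)\le b$ needs*

$$m\ge\max\Big\{c\,e^{c\Lambda},\ \frac{(15\varepsilon)^{-2r}}{8e}\Big\}\log K.$$

*The condition on $T$ holds for every summary with at most $2^b$ values. It also holds for every linear encoder of width $l$, provided $b\ge Cl\log(kr\log(1/\varepsilon))$.*

**Step 1: maximum likelihood at size $n$.**
Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and recall that $\mathrm{TV}^2\le2H^2$. Let $P_n$ be the true law of a training example. Apply Markov's inequality to the square root of the likelihood ratio. A candidate $Q$ then has likelihood at least that of $P_n$ with probability at most $e^{-mH^2(P_n,Q)}$.

By a union bound, with probability at least $2/3$ the maximum likelihood candidate $\hat P_n$ satisfies

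$$H^2(P_n,\hat P_n)\le\frac{\log(3K)}m\le\frac{3\log K}{m},\qquad \mathrm{TV}(P_n,\hat P_n)^2\le\frac{6\log K}m. \tag{3}$$

The learner returns that candidate's matrix $\hat A$.

**Step 2: from size $n$ to size $N$.**
Let the rows of $R$ be an orthonormal basis for the span of the rows of $A$ and $\hat A$. There are at most $2k$ of them. Let $\pi_+$ and $\pi_-$ be the laws of $(\theta,\sqrt N R\mu)$ under the true and fitted models.

The vector $\sqrt NR\bar x$ equals $\sqrt NR\mu$ plus independent Gaussian noise. The noise has covariance $rI$ at size $n$ and $I$ at size $N$. Hence $S(r)\le\mathrm{TV}(P_n,\hat P_n)$. Also, $S(1)$ is the distance between the two laws of $(\theta,Y)$, where $Y=\sqrt NR\bar x$ at size $N$.

By (2), we have $S(1)\le\varepsilon/4$ whenever $S(r)\le\tau$, for either of the choices

$$\tau=(\varepsilon/4)^{5r}e^{-36\kappa},\qquad \tau=(a^k\varepsilon/4)^{r/(1-a)}. \tag{4}$$

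When $n=N$, we can take $\tau=\varepsilon/4$. By (3), $m\ge6\tau^{-2}\log K$ is enough in each case.

**Step 3: from joint laws to posteriors.**
Put $W=\hat A\bar x$. Both $W$ and $A\bar x$ are functions of $Y$. By (M), the true model has $p(\cdot\mid X_N)=p(\cdot\mid Y)$, and the fitted model has $\hat p(\cdot\mid Y)=\hat q(\cdot\mid W)$ for some kernel $\hat q$. Therefore

$$\mathbb E\,\mathrm{TV}\big(p(\cdot\mid Y),\hat q(\cdot\mid W)\big)\le\mathrm{TV}(P_{\theta Y},\hat P_{\theta Y})+\mathrm{TV}(\hat P_Y,P_Y)\le\varepsilon/2 .$$

Conditioning on $W$ and using convexity gives $\mathbb E\,\mathrm{TV}(p(\cdot\mid W),\hat q(\cdot\mid W))\le\varepsilon/2$. The triangle inequality yields $\mathcal L_N(W)\le\varepsilon$. This proves (a).

**Step 4: the hard family.**
Fix $\pi_\pm$ on $\mathbb R^k$ with finite second moments and $S(1)\ge5\varepsilon$. Let $s$ be a uniform sign, $U\sim\pi_s$, and $Y_t=U+\sqrt tZ$ with $Z$ standard normal. Put $g_t=\mathbb E[s\mid Y_t]$. Since KL divergence is at most $\chi^2$ divergence,

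$$S(t)=\mathbb E|g_t|,\qquad \iota:=I(s;Y_r)\le\mathbb Eg_r^2\le S(r). \tag{5}$$

Gaussian convolution is injective, so $\iota>0$.

Let $\Theta=\{+,-,0,1,\dots,k\}$. The prior $w$ gives mass $(1-\alpha)/2$ to each sign and $\alpha/(k+1)$ to each other label, for a small $\alpha>0$. Let $\pi_0$ be the point mass at the origin, and $\pi_j$ the point mass at the basis vector $e_j$. Write $\bar\pi=\sum_\vartheta w(\vartheta)\pi_\vartheta$.

The nuisance consists of independent vectors $V_\vartheta\sim\pi_\vartheta$ for $\vartheta\in\Theta$, and $U'_1,\dots,U'_K\sim\bar\pi$. Let $\Psi$ be its support. In model $J$, block $J$ of $\mu\in(\mathbb R^k)^K$ is $V_\theta/\sqrt N$, and each other block $j$ is $U_j'/\sqrt N$. The prior and the observation density have full support.

There is an equivalent description. Draw independent pairs $(\theta_j,U_j)$ with $\theta_j\sim w$ and $U_j\sim\pi_{\theta_j}$, and set $\mu=(U_j)_j/\sqrt N$. Model $J$ declares $\theta=\theta_J$. In particular, the law of the unlabeled data does not depend on $J$.

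*Verifying (M).* Let $\bar x^{(J)}$ be block $J$ of the mean of a set of any size $N'$. Then

$$\frac{p(X_{N'}\mid\vartheta)}{p(X_{N'}\mid0)}=\int\exp\Big(\frac{N'}{\sqrt N}\langle u,\bar x^{(J)}\rangle-\frac{N'}{2N}|u|^2\Big)\,\pi_\vartheta(du).$$

For finite $\Theta$, the vector of these ratios is minimal sufficient. It is a function of $\bar x^{(J)}$, and its entries $\vartheta=1,\dots,k$ recover $\bar x^{(J)}$. Hence (M) holds.

*Choosing $\alpha$.* As $\alpha\to0$, the joint law of the label and block $J$ converges in total variation to the binary version. Since $\Theta$ is finite, $I(\theta;X_n)\to\iota$. Likewise, $\mathbb E\,\mathrm{TV}(p(\cdot\mid X_N),w)\to S(1)/2$. Fix $\alpha\le\varepsilon^2$ so small that

$$I(\theta;X_n)\le2\iota,\qquad\mathbb E\,\mathrm{TV}\big(p(\cdot\mid X_N),w\big)\ge2\varepsilon. \tag{6}$$

**Step 5: a bottleneck serves few blocks.**
Fix a summary $T$ with $I(\mu;T)\le b$. If $\mathcal L_N(T)\le\varepsilon$ in model $J$, then (6) and the triangle inequality give $\mathbb E\,\mathrm{TV}(p(\cdot\mid T),w)\ge\varepsilon$. By the inequalities of Pinsker and Jensen, $I(\theta_J;T)\ge2\varepsilon^2$.

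The labels $\theta_j$ are independent, so

$$\sum_jI(\theta_j;T)\le I(\theta_1,\dots,\theta_K;T)\le I(\mu;T)\le b .$$

Thus $T$ has loss at most $\varepsilon$ in at most $b/(2\varepsilon^2)\le\sqrt K$ of the models.

A summary with at most $2^b$ values has $I(\mu;T)\le b$. For a linear encoder of width $l$, we may assume that its rows are orthonormal. Independence of the blocks gives $\mathrm{Cov}(\sqrt N\mu)\preceq\sigma_*^2I$, where $\sigma_*^2=\int|u|^2d\bar\pi$. The Gaussian channel bound then gives

$$I(\mu;T)\le\tfrac l2\log(1+\sigma_*^2),$$

which does not depend on $K$.

**Step 6: finding the block.**
Let $P_J$ be the law of one training example in model $J$, and let $Q$ be any fixed law. Draw $J$ uniformly, and consider the event that the returned summary has loss at most $\varepsilon$ in model $J$.

With data from $P_J$, a successful learner gives this event probability at least $2/3$. With data from $Q$, Step 5 bounds its probability by $K^{-1/2}$. Data processing for KL divergence gives

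$$m\max_J\mathrm{KL}(P_J\|Q)\ge\tfrac23\log\sqrt K-\log2\ge\tfrac14\log K, \tag{7}$$

where the last step uses $K\ge2^{12}$.

Take $Q$ to be the product of $w$ and the common law of $X_n$. Then $\mathrm{KL}(P_J\|Q)=I(\theta;X_n)\le2\iota$, and so

$$m\ge\frac{\log K}{8\iota}.$$

Put $\delta=5\varepsilon\le1/4$. Theorem 2(b) and (5) supply a pair with $\iota\le Ce^{-c\Lambda}$. The pair in (8) below has $\iota\le e(15\varepsilon)^{2r}$. Use whichever bound is better. In both cases $\sigma_*^2$ is polynomial in $k$, $r$ and $\log(1/\varepsilon)$. This proves (b).

**Step 7: the price.**
Part (a) gives $\mathsf P_k\le e^{C\Lambda}$ and the bound for $n=N$. Part (b), with $l=k$ and $K\to\infty$, gives $\mathsf P_k\ge ce^{c\Lambda}$. Theorem 3, whose proof below uses only Steps 1–6, gives

$$\mathsf P_k\ge\mathsf P_k^{\rm rec}\ge400/260>3/2.$$

Together, the two lower bounds imply $\mathsf P_k\ge e^{c\Lambda}$ with a smaller constant.

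Finally, part (b) and the second choice in (4) give

$$\frac{(15\varepsilon)^{-2r}}{8e}\le\mathsf P_k\le6\,(a^k\varepsilon/4)^{-2r/(1-a)}.$$

Letting $\varepsilon\to0$ and then $a\to0$ shows that $\log\mathsf P_k/\log(1/\varepsilon)\to2r$. ∎

**Remarks.**

1. Unlabeled sets of any size do not help in part (b), since their law does not depend on $J$.
2. For the same reason, maximizing the posterior log-likelihood over the $K$ candidate encoder–head pairs is exactly maximum likelihood. Ordinary end-to-end training over these pairs therefore solves the hard family with $96\varepsilon^{-2}\log K$ sets.

**Proof of Theorem 3.** *Upper bound.* Now let $P_n,\hat P_n$ be the laws of $(\theta,\psi,X_n)$, and let $\Pi,\hat\Pi$ be the priors on $(\theta,\psi)$. Let $\rho(\theta,\psi)\in[0,1]$ be the Hellinger affinity between the two conditional laws of one observation. Then

$$H^2(P_n,\hat P_n)=H^2(\Pi,\hat\Pi)+\int(1-\rho^n)\sqrt{d\Pi\,d\hat\Pi}.$$

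Since $1-\rho^N\le r(1-\rho^n)$, we have $H^2(P_N,\hat P_N)\le rH^2(P_n,\hat P_n)$. By (3), $m\ge96r\varepsilon^{-2}\log K$ ensures that $\mathrm{TV}(P_N,\hat P_N)\le\varepsilon/4$. Step 3 with $Y=X_N$ completes this direction.

*Lower bound.* In Step 4, take $\pi_\pm$ to be the point masses at $\pm8\varepsilon e_1$. For a scalar standard normal $Z$, we have $S(1)=\Pr(|Z|\le8\varepsilon)\ge5\varepsilon$.

Let $Q$ have the same prior on $(\theta,\psi)$, but use $U_j'/\sqrt N$ in every block. The vectors $V_\theta$ and $U_J'$ are independent with law $\bar\pi$, so

$$\mathrm{KL}(P_J\|Q)=\frac n{2N}\,\mathbb E|V_\theta-U_J'|^2\le\frac{64\varepsilon^2+\alpha}r\le\frac{65\varepsilon^2}r .$$

Inequality (7) gives $m\ge r\log K/(260\varepsilon^2)$ for all large $K$. ∎

**Corollary 4 (When small sets are affordable).** *Fix $\varepsilon\le1/20$.*

1. *For $N\ge3$, the price of pairs is $\exp\Theta(kN)$.*
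2. *For fixed $k$, the price is polynomial in $N$ if and only if $n=\Omega(N/\log N)$.*
3. *As $k\to\infty$, the price is polynomial in $k$ if and only if $N/n=1+O(\sqrt{\log k/k})$.*

*Proof.* For $n=2$ and $N\ge3$, we have $\Lambda=\Theta(kN)$. For fixed $k$, we have $\Lambda=\Theta(r)$. Finally, $\Lambda=O(\log k)$ holds exactly when $r-1=O(\sqrt{\log k/k})$. Apply Theorem 1 in each case. ∎

## B Proof of Theorem 2

Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure. With $\nu=(\pi_+-\pi_-)/2$, we have $\|\nu\|\le1$ and $S(t)=\|\nu*\gamma_t\|$. Conversely, every $\nu$ with $\|\nu\|\le1$ and $\nu(\mathbb R^k)=0$ arises in this way. Take $\pi_\pm=2\nu^\pm+(1-\|\nu\|)\delta_0$, where $\nu^\pm$ are its positive and negative parts and $\delta_u$ is the point mass at $u$.

### B.1 The inequality

**Step 1: complex noise variance.**
For $\operatorname{Re}z>0$, put $\gamma_z(y)=(2\pi z)^{-k/2}e^{-|y|^2/(2z)}$. This depends holomorphically on $z$ as an element of $L^1$, and

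$$\|\gamma_z\|_1=(|z|/\operatorname{Re}z)^{k/2}.$$

Choose a real function $\phi$ with $|\phi|\le1$ and $\int\phi\,d(\nu*\gamma_1)=S(1)$. Set $F(z)=\int\phi\,d(\nu*\gamma_z)$. Then $F$ is holomorphic, $F(1)=S(1)$, and $|F(t)|\le S(r)$ for real $t\ge r$. Using $\gamma_z=\gamma_r*\gamma_{z-r}$ for $\operatorname{Re}z>r$, we obtain

$$|F(z)|\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{k/2},\qquad |F(z)|\le S(r)\Big(\frac{|z-r|}{\operatorname{Re}z-r}\Big)^{k/2}\quad(\operatorname{Re}z>r).$$

Nothing changes if $\nu$ and $\phi$ have an additional coordinate in $\Theta$.

**Step 2: a strip.**
On $a\le\operatorname{Re}z\le a+r$, the function $F(z)(a/z)^{k/2}$ has modulus at most $1$. On the right edge, its modulus is at most $S(r)$, because $|z-r|\le|z|$ there. Hadamard's three-lines theorem at $z=1$ gives

$$a^{k/2}S(1)\le S(r)^{(1-a)/r}.$$

This is the second bound in (2).

Taking $a=1/2$ gives $S(r)\ge S(1)^{2r}2^{-kr}$. If $r\ge5/4$, then $r\le25(r-1)^2/r$. Since $25\log2<18$, the first bound in (2) follows in this range.

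**Step 3: a disc.**
The case $r=1$ is trivial, so let $0<h=r-1\le1/4$. On the disc $|z-1|\le2h$, we have $|\sin\arg z|\le2h$. Hence

$$|F(z)|\le G:=(1-4h^2)^{-k/4}\le e^{4kh^2/3}.$$

On the slit $[1+h,1+2h]$, we have $|F|\le S(r)$.

The two-constants theorem (Garnett and Marshall, 2005) gives $|F(1)|\le G^{1-\beta}S(r)^\beta$, where $\beta$ is the harmonic measure of the slit seen from the center. A Möbius map sends this domain to $\{\operatorname{Re}\zeta>0\}\setminus[3,\infty)$, and the center to $1$. There the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin(\zeta/3)$. Thus $\beta=\frac2\pi\arcsin\frac13>\frac15$.

It follows that $S(r)\ge S(1)^5e^{-7kh^2}$, which implies the first bound in (2). This proves (a).

### B.2 The constructions

**Step 4: a hidden phase.**
We work in one coordinate and set the others to zero. Define

$$\omega^2=2\log\frac1{3\delta},\qquad\sigma^2=2+\omega^2r^2,\qquad\pi_\pm(du)=(1\pm\sin\omega u)\,\gamma_{\sigma^2}(u)\,du .$$

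Use the notation of (5), and put $\lambda_t=\sigma^2/(\sigma^2+t)$. Given $Y_t$, the variable $U$ is normal with mean $\lambda_tY_t$ and variance $\lambda_tt$. Therefore

$$g_t=e^{-\omega^2\lambda_tt/2}\sin(\omega\lambda_tY_t).$$

The variance of $\lambda_1Y_1$ is at least $\sigma^2/2$, and $\omega^2\sigma^2\ge4\log(4/3)>\log3$. Using $|\sin|\ge\sin^2$ gives

$$S(1)\ge e^{-\omega^2/2}\cdot\tfrac12\big(1-e^{-\omega^2\sigma^2}\big)\ge\delta .$$

On the other hand, $\lambda_rr=r-r^2/(\sigma^2+r)\ge r-\omega^{-2}$. Hence

$$|g_r|\le\sqrt e\,(3\delta)^r,\qquad\iota\le e\,(3\delta)^{2r},\qquad S(r)\le2\delta^{r/5}. \tag{8}$$

The last bound uses $3\delta\le\delta^{1/5}$ for $\delta\le1/4$.

**Step 5: a random code for $1<r\le2$.**
Put $h=r-1$ and $v_j=1+jh/4$ for $j=1,2,3$. Choose $\ell\ge4k^{3/2}$, with $\ell=O(k^{3/2})$, such that

$$M=\ell^k(2\pi ev_2)^{-k/2}$$

is an integer. Draw $u_1,\dots,u_M$ uniformly from $[0,\ell]^k$ and draw uniform signs $\xi_1,\dots,\xi_M$, all independently. Let $\nu=M^{-1}\sum_i\xi_i\delta_{u_i}$, and for now write $S(t)=\|\nu*\gamma_t\|$. We use the standard bound

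$$\Pr\big(\big||Z|^2/k-1\big|>x\big)\le2e^{-kx^2/8}\qquad(0<x\le1).$$

*(a) Decoding at variance $1$.* Set $\phi(y)=\xi_i$ if $u_i$ is the only codeword within distance $\sqrt{kv_1}$ of $y$, and $\phi(y)=0$ otherwise. On a centered ball of this radius, $\gamma_{v_1}\ge(2\pi ev_1)^{-k/2}$. Its volume is therefore at most $(2\pi ev_1)^{k/2}$. Testing against $\phi$ and taking a union bound over the other codewords gives

$$\mathbb E[1-S(1)]\le2\Pr(|Z|^2>kv_1)+2(v_1/v_2)^{k/2}\le Ce^{-ckh^2}.$$

*(b) Cancellation at variance $r$.* Let $f=\gamma_r\mathbf 1\{kv_3\le|y|^2\le4k\}$. Since $v_3/r\le1-h/8$ and $4/r\ge2$, we have $\|\gamma_r-f\|_1\le Ce^{-ckh^2}$. Also, $xe^{-x}\le1/e$ gives

$$\sup f\le(2\pi r)^{-k/2}e^{-kv_3/(2r)}\le(2\pi ev_3)^{-k/2}.$$

The function $\nu*f$ is supported in a cube of volume $(\ell+4\sqrt k)^k\le e\ell^k$. Independence of the signs gives $\mathbb E\|\nu*f\|_2^2=\|f\|_2^2/M\le\sup f/M$. By Cauchy–Schwarz,

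$$\mathbb E\|\nu*f\|_1\le\sqrt e\,(v_2/v_3)^{k/4}\le Ce^{-ckh^2}.$$

Consequently, some realization satisfies $1-S(1)+S(r)\le\eta$, where $\eta:=Ce^{-ckh^2}$.

*(c) Balancing the labels.* Suppose that $\eta\le1/4$. Since $|\nu(\mathbb R^k)|\le S(r)$, the measure

$$\nu'=\tfrac12\big(\nu-\nu(\mathbb R^k)\delta_0\big)$$

has total mass zero and norm at most $1$. It satisfies

$$\|\nu'*\gamma_1\|\ge\tfrac12\big(S(1)-S(r)\big)\ge\tfrac38,\qquad\|\nu'*\gamma_r\|\le S(r)\le\eta.$$

If instead $\eta>1/4$, the pair from Step 4 trivially has $S(r)\le1\le4\eta$. In either case, we obtain a pair with

$$S(1)\ge\delta,\qquad S(r)\le Ce^{-ck(r-1)^2}. \tag{9}$$

**Step 6: matching moments for $r\ge r_0:=10^5$.**
Put $q=\lfloor r/r_0\rfloor$, $D=qk$ and $\varrho=88q\sqrt k$. Let $u_1,\dots,u_M$ be a maximal $8\sqrt k$-separated subset of the centered ball of radius $\varrho$. Comparing volumes gives $M\ge(11q)^k$. The space of polynomials of degree at most $D$ has dimension

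$$L=\binom{D+k}k\le(2eq)^k\le M/2 .$$

Consider the nonempty polytope of vectors $\xi\in[-1,1]^M$ such that $\sum_i\xi_ip(u_i)=0$ for all these polynomials $p$. At a vertex, at least $M-L$ coordinates equal $\pm1$. For such a vertex, $\nu=M^{-1}\sum_i\xi_i\delta_{u_i}$ has total mass zero and satisfies $1/2\le\|\nu\|\le1$.

The open balls of radius $4\sqrt k$ around the $u_i$ are disjoint, and $\Pr(|Z|\ge4\sqrt k)\le1/16$. Test against the function that equals $\operatorname{sign}\xi_i$ on the $i$-th ball and zero elsewhere. This gives

$$S(1)\ge\tfrac78\|\nu\|\ge\tfrac7{16}\ge\delta.$$

At variance $r$, Cauchy–Schwarz and the vanishing moments give

$$S(r)^2\le\int\frac{(\nu*\gamma_r)^2}{\gamma_r}=\iint e^{\langle u,u'\rangle/r}\,d\nu(u)\,d\nu(u')\le\sum_{j>D}\frac{(\varrho^2/r)^j}{j!}\le\sum_{j>D}\Big(\frac{e\varrho^2}{rD}\Big)^j .$$

The ratio in the last sum is $88^2eq/r<1/4$. Therefore

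$$S(r)\le2^{-D}\le2^{-kr/(2r_0)}. \tag{10}$$

**Step 7: combining the constructions.**
For every $r\ge1$, there is a pair with $S(1)\ge\delta$ and $S(r)\le Ce^{-ck(r-1)^2/r}$:

- For $r=1$, the pair from Step 4 suffices.
- For $1<r\le2$, use (9).
- For $2<r<r_0$, use (9) at $r=2$ and the monotonicity of $S$.
- For $r\ge r_0$, use (10).

Step 4 gives another pair with $S(1)\ge\delta$ and $S(r)\le2\delta^{r/5}$. Choose the better of the two. The minimum of two bounds is at most their geometric mean, so

$$S(r)\le C\delta^{cr}e^{-ck(r-1)^2/r}.$$

The three constructions have second moments $O(r^2\log(1/\delta))$, $O(k^4)$ and $O(kr^2)$, respectively. This proves (b). ∎
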